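# An Order-Optimal Iteration Method for a Strongly Monotone Operator Equation with a Given Growth Bound and Application to Finite Element Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $A:H\to H$ is strongly monotone with modulus $\alpha>0$, that is,

$$(Ax-Ay,\,x-y)\ge\alpha\|x-y\|^2,\qquad x,y\in H .$$

For a given $b\in H$ we consider the equation

$$Ax=b \tag{1.1}$$

and the iteration

$$x_{n+1}=x_n+t_n(b-Ax_n),\qquad t_n>0. \tag{1.2}$$

You and Xu [1, Theorem 1] proved that (1.2) converges from every initial value if (1.1) is solvable and $A$ is upper controlled by a functional, which amounts to boundedness on bounded sets. Their parameters depend on $\alpha$ and on this functional, and the theorem gives no rate.

For $A=I+B$ with $B$ monotone, Bruck [2] had obtained the local rate $O(n^{-1/2})$. Dunn [3] let $t_n$ depend on the history of the iteration. For operators bounded on bounded sets he obtained the rate $O(n^{-1/2})$, and a geometric rate under a Lipschitz condition at the solution. Williamson [4] gave a scheme with computable error bounds for unbounded operators, and proved convergence when the residuals grow no faster than $n^{1/2}$. Extensions of (1.2) to Banach spaces are found in [5], [6].

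Later work concerns the number of evaluations of $A$ needed to reduce the error from $R$ to $\varepsilon$. For operators bounded by $M$, the lower bound of order $(M/\alpha\varepsilon)^2$ goes back to Nemirovski and Yudin [7]. If $A$ has Lipschitz constant $L$, then (1.2) needs order $(L/\alpha)^2\log(R/\varepsilon)$ steps, whereas extragradient methods need only order $(L/\alpha)\log(R/\varepsilon)$ [8]. Recent papers allow the Lipschitz constant to grow with the residual [9], [10], [11]. For convex minimization, Grimmer [12] and Goujaud, Taylor and Dieuleveut [13] obtained rates from a growth bound around the minimizer alone.

However, the faster methods for general operators rest on estimates of $Ax-Ay$, which an upper control does not supply, and the results of [12], [13] need a potential. They leave open how fast (1.1) can be solved when one knows only that

$$\|Ax-b\|\le g(r)\quad\text{whenever }\|x-x^*\|\le r .$$

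Here $x^*$ is the solution, in a generalized sense if necessary, and $g$ is nondecreasing. We allow $g(r)=\infty$ for all but small $r$, so that every strongly monotone operator on $H$ has such a bound. The answer is expressed by

$$\kappa_g(r)=\inf_{0<\rho\le r}\frac{\alpha r+2g(\rho)}{\alpha\rho},\qquad I_g(\varepsilon,R)=\int_\varepsilon^R\kappa_g(r)^2\,\frac{dr}{r}. \tag{1.3}$$

In Section 2 we choose $t_n$, using $\alpha$, $g$ and $R\ge\|x_0-x^*\|$, so that (1.2) has error at most $\varepsilon$ for all $n\ge2I_g(\varepsilon,R)$. Neither boundedness on bounded sets, nor continuity, nor solvability is assumed. If no $g$ is known, the same rule still converges for every $A$. It then satisfies the same estimate for each finite bound $g$ with $g(r)/r$ nonincreasing.

In Section 3 we prove that this estimate is the best possible, up to an absolute constant, among all methods based on evaluations of $A$, including randomized ones. This holds when $H$ is separable and infinite-dimensional, $g(r)\ge2\alpha r$ and $\varepsilon<R/2$. No regularity of $g$ is required. In particular, for $g(r)=Lr$ every method needs order $(L/\alpha)^2\log(R/\varepsilon)$ evaluations, so (1.2) cannot be accelerated. For superlinear $g$, the infimum in (1.3) can make the count much smaller than the size of $A$ on the initial ball suggests.

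In Section 4 we deduce mesh-independent iteration counts for finite element equations with a continuous strongly monotone operator, without a growth condition.

## 2. Global Convergence Theorems

We use two classical facts.

(M) Every monotone operator on $H$ has a maximal monotone, possibly set-valued, extension $B$, and $\alpha I+B$ is onto (Minty [14]).

(R) A monotone operator defined on all of $H$ is bounded in some neighborhood of each point (Rockafellar [15]).

**Definition 1.** *A point $x^*\in H$ is a generalized solution of* (1.1) *if*

$$(Ax-b,\,x-x^*)\ge\alpha\|x-x^*\|^2,\qquad x\in H. \tag{2.1}$$

There is exactly one such point. For existence, apply (M) to $A-\alpha I$ and choose $x^*$ with $b-\alpha x^*\in Bx^*$; monotonicity of $B$ gives (2.1). For uniqueness, add the inequalities (2.1) for two generalized solutions, with $x$ their midpoint.

Every solution of (1.1) satisfies (2.1). Conversely, if $A$ is continuous at $x^*$, then putting $x=x^*+sy$ and letting $s\downarrow0$ gives $Ax^*=b$. Note also that $\|x-x^*\|\le\|Ax-b\|/\alpha$ for every $x$.

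**Definition 2.** *A nondecreasing function $g:(0,\infty)\to(0,\infty]$ is a control function of $A$ if $\|Ax-b\|\le g(r)$ whenever $\|x-x^*\|\le r$. It is proper if $g\not\equiv\infty$.*

By (R), a proper control function always exists. By (2.1), every control function satisfies $g(r)\ge\alpha r$, so $\kappa_g\ge3$. If $g$ is proper, then $\kappa_g$ is finite everywhere, and

$$\kappa_g(r)/r\ \text{ is nonincreasing},\qquad r\kappa_g(r)\ \text{ is nondecreasing}. \tag{2.2}$$

Both assertions follow from

$$\frac{\kappa_g(r)}r=\inf_{0<\rho\le r}\Big(\frac1\rho+\frac{2g(\rho)}{\alpha\rho r}\Big),\qquad r\kappa_g(r)=\inf_{0<s\le1}\frac{\alpha r+2g(sr)}{\alpha s}.$$

The next lemma shows that a bound near $x^*$ controls the direction of the residual everywhere. Its first inequality is the familiar test-point estimate behind the quasi-boundedness of monotone operators (cf. [16]).

**Lemma 1.** *Let $g$ be a proper control function, and put $v=Ax-b$, $z=x-x^*$. If $g(\rho)<\infty$, then*

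$$\rho\|v\|\le(v,z)+g(\rho)(\|z\|+\rho). \tag{2.3}$$

*If $r>0$ and $\|z\|\le r$, then*

$$(v,z)\ge\frac{\|v\|}{r\kappa_g(r)}\,\|z\|^2. \tag{2.4}$$

*Proof.* We may assume $v\ne0$. Put $u=v/\|v\|$ and $w=A(x^*+\rho u)-b$. Then $\|w\|\le g(\rho)$ and $(v-w,\,z-\rho u)\ge0$, which gives (2.3).

Now let $\rho\le r$ with $g(\rho)<\infty$. If $\|z\|\ge\rho$, multiply (2.3) by $\|z\|^2$ and use $\|z\|\le r$ and $\alpha\|z\|^2\le(v,z)$. This gives

$$\rho\|v\|\|z\|^2\le\Big(r^2+\frac{2rg(\rho)}\alpha\Big)(v,z).$$

If $\|z\|<\rho$, then $\|v\|\le g(\rho)$, and the same inequality follows from $\alpha\|z\|^2\le(v,z)$. Dividing by $\rho$ and taking the infimum over $\rho$ proves (2.4). ∎

Given $x_0$, fix $R>0$ with $\|x_0-x^*\|\le R$. The choice $R=\|Ax_0-b\|/\alpha$ is admissible unless $x_0$ already solves (1.1). Set $r_0=R$, $v_n=Ax_n-b$, and

$$\alpha_n=\max\Big\{\alpha,\ \frac{\|v_n\|}{r_n\kappa_g(r_n)}\Big\},\qquad t_n=\min\Big\{\frac1{2\alpha_n},\ \frac{\alpha_nr_n^2}{\|v_n\|^2}\Big\}, \tag{2.5}$$

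$$r_{n+1}^2=(1-2\alpha_nt_n)r_n^2+t_n^2\|v_n\|^2. \tag{2.6}$$

For $g\equiv\infty$ this means $\alpha_n=\alpha$. If $v_n=0$, then $x_n=x^*$, and we put $x_m=x_n$ and $r_m=0$ for $m>n$. All assertions below are trivial for such $m$.

**Theorem 1.** *Let $A:H\to H$ be strongly monotone with modulus $\alpha$, and let $g$ be any proper control function of $A$. Let $\|x_0-x^*\|\le R$ and $0<\varepsilon<R$. Then the sequence produced by* (1.2), (2.5), (2.6) *satisfies $\|x_n-x^*\|\le r_n$ for all $n$, and*

$$r_n\le\varepsilon\qquad\text{for all }n\ge2I_g(\varepsilon,R). \tag{2.7}$$

*Proof.* Write $z_n=x_n-x^*$ and suppose $\|z_n\|\le r_n$. By (2.1) and (2.4), $(v_n,z_n)\ge\alpha_n\|z_n\|^2$. Since $2\alpha_nt_n\le1$,

$$\|z_{n+1}\|^2\le(1-2\alpha_nt_n)\|z_n\|^2+t_n^2\|v_n\|^2\le r_{n+1}^2 .$$

The first assertion follows by induction.

Put $q_n=\|v_n\|/(\alpha_nr_n)$. If $q_n^2\ge2$, then $r_{n+1}^2=(1-q_n^{-2})r_n^2$. Otherwise $r_{n+1}^2=q_n^2r_n^2/4\le r_n^2/2$. In both cases

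$$r_{n+1}^2\le\Big(1-\frac1{\max\{2,q_n^2\}}\Big)r_n^2. \tag{2.8}$$

By (2.5), $q_n\le\kappa_g(r_n)$. As $\kappa_g\ge3$, we get $r_n^2-r_{n+1}^2\ge r_n^2/\kappa_g(r_n)^2$. By (2.2), $\kappa_g(r)\ge\kappa_g(r_n)\,r/r_n$ for $r\le r_n$. Hence

$$\int_{r_{n+1}}^{r_n}\kappa_g(r)^2\frac{dr}r\ge\frac{\kappa_g(r_n)^2}{2r_n^2}\,(r_n^2-r_{n+1}^2)\ge\frac12 .$$

Summation gives $I_g(r_n,R)\ge n/2$. Since $I_g$ is strictly decreasing in its first argument, (2.7) follows. ∎

**Remark.** An upper controlling functional in the sense of [1] yields a finite control function, because $\|x^*\|\le\|A0-b\|/\alpha$. Theorem 1 therefore uses no more information than [1, Theorem 1]. When $\alpha_n>\alpha$, the step has length $r_n/\kappa_g(r_n)$, however large the residual is. It is then a normalized step, as in Shor's method for convex functions (cf. [12]).

We next suppose that no proper control function is known. With $\alpha_n=\alpha$, the rule (2.5), (2.6) is of the kind studied in [3], [4], and we claim no novelty for it. The point of the next theorem is that, for operators defined on all of $H$, no assumption of boundedness or of residual growth is needed.

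**Theorem 2.** *Let $A:H\to H$ be strongly monotone with modulus $\alpha$, let $\|x_0-x^*\|\le R$, and use* (1.2), (2.5), (2.6) *with $\alpha_n=\alpha$. Then:*

1) *$\|x_n-x^*\|\le r_n\to0$, and*

$$\limsup_{n\to\infty}\sqrt n\,r_n\le\frac{M_*}\alpha,\qquad M_*=\lim_{r\downarrow0}\ \sup_{\|x-x^*\|\le r}\|Ax-b\|<\infty ;$$

2) *estimate* (2.7) *holds for every control function $g$ such that $g(r)/r$ is finite and nonincreasing on $(0,R]$.*

*Proof.* The inequalities $\|z_n\|\le r_n$ and (2.8) follow as before, now from (2.1) alone.

Suppose $\lim r_n>0$. Then (2.8) gives $\sum1/\max\{2,q_n^2\}<\infty$. Hence $q_n\to\infty$ and $\|v_n\|=\alpha r_nq_n\to\infty$. The step length $s_n=t_n\|v_n\|$ equals $r_n/q_n$ for large $n$, so $\sum s_n^2<\infty$.

By (R), there are a control function $g$ and a number $\rho>0$ with $g(\rho)<\infty$. Since $\|z_n\|\le R$, (2.3) gives $(v_n,z_n)\ge\rho\|v_n\|/2$ for large $n$. Thus

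$$\|z_{n+1}\|^2\le\|z_n\|^2-\rho s_n+s_n^2$$

for large $n$, and $\sum s_n<\infty$. So $x_n$ converges. By (R) at its limit, $v_n$ is bounded, a contradiction. Therefore $r_n\to0$.

It follows that $\limsup\|v_n\|\le M_*$, and $M_*$ is finite by (R). From (2.8),

$$\frac1{r_{n+1}^2}-\frac1{r_n^2}\ge\frac1{\max\{2r_n^2,\ \|v_n\|^2/\alpha^2\}},$$

and summation proves 1).

For $g$ as in 2) and $r\le R$, the infimum in (1.3) is attained at $\rho=r$. Hence $q_n\le g(r_n)/(\alpha r_n)\le\kappa_g(r_n)$, and the last part of the proof of Theorem 1 applies. ∎

We now evaluate (2.7) in three cases. The sign $\asymp$ denotes two-sided bounds with absolute constants, except that in 2) the constants depend on $p$.

**Corollary 1.** *Let $L\ge\alpha$ and $0<\varepsilon<R/2$.*

1) *If $g(r)=M+Lr$ with $M\ge0$, then*
$$I_g(\varepsilon,R)\asymp(L/\alpha)^2\log(R/\varepsilon)+(M/\alpha\varepsilon)^2 .$$

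2) *If $g(r)=Lr+Kr^p$ with $K>0$ and $p>1$, then*
$$I_g(\varepsilon,R)\asymp(L/\alpha)^2\log(R/\varepsilon)+(KR^{p-1}/\alpha)^{2/p}.$$

3) *If $g(r)=Lr$ for $r\le\rho_0$ and $g(r)=\infty$ for $r>\rho_0$, then*
$$I_g(\varepsilon,R)\asymp(L/\alpha)^2\log(R/\varepsilon)+(R/\rho_0)^2 .$$

*Proof.* In 1), $\kappa_g(r)=1+2L/\alpha+2M/(\alpha r)$. In 3), $\kappa_g(r)=2L/\alpha+\max\{1,r/\rho_0\}$. In 2), with $\xi=Kr^{p-1}/\alpha$,

$$\kappa_g(r)=2L/\alpha+\inf_{0<s\le1}\big(s^{-1}+2\xi s^{p-1}\big).$$

Considering $s\le\xi^{-1/p}$ and $s\ge\xi^{-1/p}$ separately shows that the infimum is at least $\max\{1,\xi^{1/p}\}$. The choice $s=\min\{1,\xi^{-1/p}\}$ shows that it is at most three times this number. Integration completes the proof. ∎

In case 2), an estimate based only on the size of the residual gives the exponent $2$ in place of $2/p$. In case 3) it gives nothing when $R>\rho_0$.

## 3. Optimality Theorem

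In this section $H$ is separable and infinite-dimensional, and $b$ and $x_0$ are fixed.

**Definition 3.** *A method with $n$ evaluations consists of a random element $\omega$ and measurable maps $\Pi_1,\dots,\Pi_{n+1}$ with values in $H$. Applied to $A$, it generates*

$$p_k=\Pi_k(\omega,Ap_1,\dots,Ap_{k-1}),\qquad1\le k\le n+1 .$$

*It is successful for $(\alpha,g,R,\varepsilon)$ if $\|p_{n+1}-x^*\|\le\varepsilon$ with probability at least $1/2$ for every Lipschitz continuous $A$ that is strongly monotone with modulus $\alpha$, has control function $g$, and satisfies $\|x_0-x^*\|\le R$.*

The maps $\Pi_k$ may depend on $\alpha,g,R,\varepsilon$. No bound on the Lipschitz constant is prescribed. Requiring success only for Lipschitz continuous operators makes the following lower bound stronger.

**Theorem 3.** *Let $g:(0,\infty)\to(0,\infty]$ be nondecreasing, with $g\not\equiv\infty$ and $g(r)\ge2\alpha r$ for all $r$. Let $0<\varepsilon<R/2$. Then the least number $N$ of evaluations of a method successful for $(\alpha,g,R,\varepsilon)$ satisfies*

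$$\frac{I_g(\varepsilon,R)}{3\cdot10^6}\le N\le\lceil2I_g(\varepsilon,R)\rceil .$$

The upper bound is Theorem 1. For the lower bound we replace $A$ by $(A(x_0+\cdot)-b)/\alpha$ and $g$ by $g/\alpha$. Thus we assume $x_0=0$, $b=0$ and $\alpha=1$.

We shall build operators that disclose one new direction per evaluation. The use of a maximum of affine functions for this purpose comes from [7], and our affine pieces resemble those of Drori and Taylor [17]. Stability under small perturbations is the usual way to treat randomized methods (cf. [18]).

Such a maximum is by itself too steep near the solution. We therefore add a penalty, similar to that of an augmented Lagrangian, which switches off the steep pieces there. The resulting operator remains monotone, although in general it is no longer a gradient.

Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. The data of the construction are:

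- a vector $c\in\mathbb R^D$ with positive coordinates, and positive numbers $m_1,\dots,m_D,\eta$;
- a partition of $\{1,\dots,D\}$ into blocks $B_j$ of consecutive indices, the last index of $B_j$ being denoted by $i(j)$;
- numbers $a_j\ge0$ and $\delta_j>0$ for each block.

For $y,\lambda\in\mathbb R^D$ set

$$w_i=m_ie_i-\sum_{l>i}c_le_l,\qquad\gamma_i=2\eta(D+1-i),\qquad\ell_i(y)=(w_i,y-c)+\gamma_i,$$

$$\Lambda_j=\sum_{i\in B_j}\lambda_i,\qquad\tau_j=c_{i(j)}\Lambda_j-y_{i(j)}-\delta_j,\qquad\psi_j(t)=a_j\int_0^t\min\{s_+,c_{i(j)}\}\,ds,$$

$$P(\lambda,y)=\frac\eta2\|\lambda\|^2+\sum_j\psi_j(\tau_j),\qquad Q(\lambda,y)=\sum_i\lambda_i\ell_i(y)-P(\lambda,y),$$

where $s_+=\max\{s,0\}$. The function $P$ is jointly convex and has a Lipschitz gradient.

Let $\lambda(y)$ be the unique maximizer of $Q(\cdot,y)$ on $\Delta=\{\lambda:\lambda_i\ge0,\ \sum\lambda_i\le1\}$. With $\lambda=\lambda(y)$ and $\pi_j=\psi_j'(\tau_j)\ge0$, define

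$$Wy=\sum_i\lambda_iw_i+\nabla_yP(\lambda,y)=\sum_i\lambda_iw_i-\sum_j\pi_je_{i(j)}. \tag{3.1}$$

For $i\in B_j$ we have $\partial Q/\partial\lambda_i=\ell_i(y)-\eta\lambda_i-c_{i(j)}\pi_j$. A positive $\lambda_i$ can be decreased within $\Delta$, so at the maximizer

$$\lambda_i>0\ \Longrightarrow\ \ell_i(y)>c_{i(j)}\pi_j\ge0. \tag{3.2}$$

**Lemma 2.** *The operator $W$ is monotone and Lipschitz continuous. Moreover, every sufficiently small $\delta>0$ has the following property. If $1\le k\le D$ and $|y_i-c_i|\le\delta$ for all $i\ge k$, then*

$$Wy=W\hat y,\qquad(Wy)_l=-c_l\quad(l>k), \tag{3.3}$$

*where $\hat y=(y_1,\dots,y_k,c_{k+1},\dots,c_D)$.*

*Proof.* Let $\lambda=\lambda(y)$ and $\lambda'=\lambda(y')$. Adding the variational inequalities for these two maximizers gives

$$\sum_i(\lambda_i-\lambda_i')(w_i,y-y')\ge\big(\nabla_\lambda P(\lambda,y)-\nabla_\lambda P(\lambda',y'),\,\lambda-\lambda'\big). \tag{3.4}$$

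By (3.1), (3.4) and the joint convexity of $P$,

$$(Wy-Wy',y-y')\ge\big(\nabla P(\lambda,y)-\nabla P(\lambda',y'),\,(\lambda-\lambda',y-y')\big)\ge0 .$$

For some constant $C$, the right side of (3.4) is at least $\eta\|\lambda-\lambda'\|^2-C\|y-y'\|\|\lambda-\lambda'\|$, and the left side is at most $C\|y-y'\|\|\lambda-\lambda'\|$. Hence $\lambda(\cdot)$ and $W$ are Lipschitz continuous.

Take $\delta\le\min_j\delta_j$ with $\delta\sqrt D\max_i\|w_i\|\le\eta/4$, and let $y$ be as stated. For blocks with $i(j)\ge k$ we have $\tau_j\le0$ for every $\lambda\in\Delta$, so $\psi_j(\tau_j)=\psi_j'(\tau_j)=0$. For $i\ge k$, the vector $w_i$ is supported on indices $\ge k$, so $|\ell_i(y)-\gamma_i|\le\eta/4$. Therefore, throughout $\Delta$,

$$\frac{\partial Q}{\partial\lambda_k}\ge\gamma_k-\frac54\eta>0,\qquad\frac{\partial Q}{\partial\lambda_i}\le\gamma_k-\frac74\eta\quad(i>k).$$

Thus $Q$ increases if $\lambda_k$ is raised, or if mass is moved from an index $i>k$ to $k$. Consequently $\lambda(y)$ lies on the face

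$$\sum_{i\le k}\lambda_i=1,\qquad\lambda_i=0\quad(i>k).$$

The same argument applies to $\hat y$. On this face,

$$Q(\lambda,y)-Q(\lambda,\hat y)=-\sum_{l>k}c_l(y_l-c_l),$$

which does not depend on $\lambda$. Hence $\lambda(y)=\lambda(\hat y)$. The numbers $\pi_j$ then agree at $y$ and $\hat y$, and they vanish when $i(j)\ge k$. Now (3.3) follows from (3.1). ∎

**Lemma 3.** *Under the hypotheses of Theorem* 3, *suppose that $\|c\|\le R$, $c_D>\varepsilon$, $W0=0$, and*

$$\|Wy\|\le g(\rho)/2\qquad\text{whenever }\|y\|\le\rho. \tag{3.5}$$

*Then $N\ge D$.*

*Proof.* For orthonormal $u_1,\dots,u_D\in H$, let $U:\mathbb R^D\to H$ be the isometry with $Ue_i=u_i$. Put $x^*=-Uc$ and

$$Ax=x-x^*+UWU^*(x-x^*)=x+U\big(c+W(c+U^*x)\big). \tag{3.6}$$

This operator is Lipschitz continuous and strongly monotone with modulus $1$. Also $Ax^*=0$ and $\|x^*\|\le R$. If $\|x-x^*\|\le\rho$, then $\|Ax\|\le\rho+g(\rho)/2\le g(\rho)$. So $A$ is admissible in Definition 3.

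Suppose a successful method uses fewer than $D$ evaluations. By adding unused ones, we may assume it uses $D-1$. Fix $\delta<c_D-\varepsilon$ as in Lemma 2, and an infinite orthonormal sequence in $H$. We construct nonrandom vectors $u_k$ and random vectors $p_k,v_k$ for $k=1,\dots,D$ in turn.

Put $p_k=\Pi_k(\omega,v_1,\dots,v_{k-1})$. By Bessel's inequality, $\max_{l\le k}|(p_l,u)|\to0$ for every $\omega$ as $u$ runs through the orthonormal sequence. The convergence therefore holds in probability. So we can choose a member $u_k$ of the sequence, not used before, with

$$\operatorname{Prob}\Big\{\max_{l\le k}|(p_l,u_k)|>\delta\Big\}\le\frac1{4D}.$$

Then put

$$y^k=c+\sum_{i\le k}(p_k,u_i)e_i,\qquad v_k=p_k+\sum_{i\le k}\big(c_i+(Wy^k)_i\big)u_i .$$

Define $A$ by (3.6) with these $u_k$. With probability at least $3/4$, we have $|(p_k,u_i)|\le\delta$ for all $k\le i\le D$. On this event Lemma 2 applies to $y=c+U^*p_k$, with $\hat y=y^k$, and gives $Ap_k=v_k$ for every $k$. Thus $p_1,\dots,p_D$ are the points the method actually generates for $A$. Its error is at least

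$$(p_D-x^*,u_D)\ge c_D-\delta>\varepsilon,$$

which contradicts success. ∎

*Proof of Theorem 3.* Put $R_j=2^{-j}R$, and let $J\ge1$ be the largest integer with $R_J>\varepsilon$. Write $\kappa_j=\kappa_g(R_j)$ for $1\le j\le J$, and set $\kappa_{J+1}=0$.

By (2.2), $\kappa_g(r)\le\kappa_jr/R_j$ on $[R_j,2R_j]$, and $\kappa_g(r)\le\kappa_JR_J/r$ on $[R_J/2,R_J]$. Since $\varepsilon\ge R_J/2$, integration gives

$$I_g(\varepsilon,R)\le\frac32\sum_{j=1}^J\kappa_j^2+\frac32\kappa_J^2\le3\sum_{j=1}^J\kappa_j^2. \tag{3.7}$$

We apply Lemma 3 twice. In both constructions we write $\sigma_i^2=\sum_{l>i}c_l^2$.

*Step 1. We show that $N\ge J/2$.* Take

$$D=\lceil J/2\rceil,\qquad c_i=R_{2i-1},\qquad m_i=c_i/2,\qquad\eta=c_D^2/(20D),$$

and a single block with $a_1=0$, $\delta_1=1$. Then $\|c\|\le R$ and $c_D>\varepsilon$. Also $\sigma_i^2\le c_i^2/15$ and $\gamma_i\le c_i^2/10$, so

$$(w_i,c)-\gamma_i-\|w_i\|^2=c_i^2/4-2\sigma_i^2-\gamma_i>0 .$$

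If $\lambda_i(y)>0$, then (3.2) gives $(w_i,y)>(w_i,c)-\gamma_i>\|w_i\|^2$, whence $\|w_i\|<\|y\|$. Therefore $\|Wy\|\le\|y\|$. Since $g(\rho)\ge2\rho$, Lemma 3 gives $N\ge J/2$.

*Step 2. The main construction.* Put

$$\theta=\frac1{500},\qquad N_j=\big\lfloor\theta^2(\kappa_j^2-\kappa_{j+1}^2/4)\big\rfloor,\qquad k_j=\sqrt{N_j}\qquad(1\le j\le J).$$

By (2.2), $N_j\ge0$. Since $(k_jR_j)^2\le\theta^2\big[(\kappa_jR_j)^2-(\kappa_{j+1}R_{j+1})^2\big]$, we have

$$k_j\le\theta\kappa_j,\qquad\sum_{j\ge j_0}(k_jR_j)^2\le(\theta\kappa_{j_0}R_{j_0})^2\quad(1\le j_0\le J). \tag{3.8}$$

We claim that $N\ge\sum_jN_j$, and may suppose that this sum is positive.

For each $j$ with $N_j\ge1$, take a block $B_j$ of $N_j+1$ indices. Arrange the blocks in order of increasing $j$, and let $D$ be their total length. Put $c_i=R_j/k_j$ for the first $N_j$ indices of $B_j$, and $c_{i(j)}=R_j$. Set

$$m_i=\frac{10R_j^2}{c_i}\quad(i\in B_j),\qquad a_j=10k_j,\qquad\delta_j=\frac{R_j}{2k_j},\qquad\eta=\frac{R_J^2}{6D}.$$

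The block $B_j$ contributes $2R_j^2$ to $\|c\|^2$. Hence $\|c\|\le R$, and $c_D\ge R_J>\varepsilon$. For $i\in B_j$,

$$m_i\le10k_jR_j,\qquad\sigma_i^2\le\tfrac83R_j^2,\qquad\gamma_i\le\tfrac13R_j^2,\qquad\|w_i\|\le12k_jR_j. \tag{3.9}$$

It remains to prove (3.5) and $W0=0$. Fix $\rho$ with $g(\rho)<\infty$ and $y$ with $\|y\|\le\rho$. Split (3.1) as $Wy=W'+W''$, where $W'$ collects the terms of the blocks with $R_j\ge\rho$, and $W''$ those of the other blocks.

*Step 3. Blocks with $R_j\ge\rho$.* Let $Y_j=(\sum_{i\in B_j}y_i^2)^{1/2}$. For $i\in B_j$, (3.9) and $\|y\|\le R_j$ give

$$\ell_i(y)\le m_iY_j-10R_j^2+\sigma_i\|y\|+\sigma_i^2+\gamma_i\le10k_jR_jY_j-5R_j^2=10k_jR_j(Y_j-\delta_j).$$

If $\Lambda_j>0$, then (3.2) yields

$$0\le\min\{(\tau_j)_+,R_j\}<Y_j-\delta_j<R_j .$$

In this case $Y_j>\delta_j$ and $\tau_j\le Y_j-\delta_j$. If $\Lambda_j=0$, then $\tau_j\le Y_j-\delta_j$ holds by the definition of $\tau_j$. In either case, therefore,

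$$R_j\Lambda_j\le2Y_j,\qquad\pi_j\le10k_jY_j, \tag{3.10}$$

and $\Lambda_j=\pi_j=0$ unless $Y_j>\delta_j$. Taking $y=0$ and $\rho\le R_J$ small, we obtain $W0=0$.

Call a block with $R_j\ge\rho$ *active* if $Y_j>\delta_j$. Such a block has $R_j<2k_j\rho$. By (3.8) and (1.3),

$$k_j\le\theta\,\frac{R_j+2g(\rho)}\rho\le2\theta k_j+\frac{2\theta g(\rho)}\rho .$$

Hence $k_j\le K:=3\theta g(\rho)/\rho$. Every active block thus satisfies $1<2K\rho/R_j$, so the number of active blocks is at most

$$\sum_{R_j\ge\rho}\frac{2K\rho}{R_j}\le4K .$$

We now estimate the three parts of $W'$, using (3.9), (3.10) and $\sum_jY_j^2\le\rho^2$.

- The vectors $\sum_{i\in B_j}\lambda_im_ie_i$ are mutually orthogonal, with norms at most $10k_jR_j\Lambda_j\le20KY_j$. Their sum has norm at most $20K\rho$.
- The vectors $\pi_je_{i(j)}$ are mutually orthogonal, with norms at most $10KY_j$. Their sum has norm at most $10K\rho$.
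- The vector $\sum_{i\in B_j}\lambda_i\sum_{l>i}c_le_l$ has norm at most $2R_j\Lambda_j\le4\rho$. The sum over the active blocks has norm at most $16K\rho$.

Consequently $\|W'\|\le46K\rho=138\,\theta g(\rho)$.

*Step 4. Blocks with $R_j<\rho$.* If there are any, let $j_0$ be the first. By (2.2) and (1.3),

$$\kappa_{j_0}R_{j_0}\le\rho\kappa_g(\rho)\le\rho+2g(\rho)\le3g(\rho).$$

So (3.8) gives $\sum_{j\ge j_0}(k_jR_j)^2\le(3\theta g(\rho))^2$. Using $\sum_i\lambda_i\le1$, (3.9) and $\pi_j\le10k_jR_j$, we obtain

$$\|W''\|\le12\max_{j\ge j_0}k_jR_j+10\Big(\sum_{j\ge j_0}(k_jR_j)^2\Big)^{1/2}\le66\,\theta g(\rho).$$

*Step 5. Conclusion.* Steps 3 and 4 give $\|Wy\|\le204\,\theta g(\rho)\le g(\rho)/2$. Lemma 3 now yields $N\ge D\ge\sum_jN_j$, as claimed. By (3.7) and Step 1,

$$N\ge\sum_{j=1}^JN_j\ge\frac34\theta^2\sum_{j=1}^J\kappa_j^2-J\ge10^{-6}I_g(\varepsilon,R)-2N .$$

This proves the theorem. ∎

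**Corollary 2.** *If $H$ is separable and infinite-dimensional, $L\ge2\alpha$ and $0<\varepsilon<R/2$, then each expression in Corollary* 1 *is the exact order of $N$. In particular, under the condition $\|Ax-b\|\le L\|x-x^*\|$,*

$$N\asymp(L/\alpha)^2\log(R/\varepsilon). \tag{3.11}$$

**Remark.** Under either of two further assumptions, $O((L/\alpha)\log(R/\varepsilon))$ evaluations suffice. The first is that $L$ is a Lipschitz constant of $A$ [8]. The second is that $A-b$ is the gradient of a convex function $f$. Then $f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$, and the method of [13, Corollary 2.5] attains $f(x_n)-f(x^*)\le LR^2/(2n+2)$. It therefore halves the error bound in $\lceil4L/\alpha\rceil$ steps and can be restarted. By (3.11), neither improvement extends to general strongly monotone operators of linear growth.

We have not tried to optimize the constant in Theorem 3, and the theorem makes no claim in a fixed finite dimension. We also leave open whether the order $I_g$ can be attained for every $g$ without knowledge of $g$. Theorem 2 does this when $g(r)/r$ is finite and nonincreasing.

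## 4. Application

Let $\Omega$ be a bounded domain and $H=H_0^m(\Omega)$. Consider an elliptic problem in the weak form

$$B(u,v)=0,\qquad v\in H, \tag{4.1}$$

where $B(u,\cdot)$ is a bounded linear functional for each $u\in H$. Define $T:H\to H$ by $(Tu,v)=B(u,v)$. We assume:

i) $T$ is continuous and strongly monotone with modulus $\alpha$;

ii) the orthogonal projections $P_h$ onto the finite element spaces $S_h\subset H$ satisfy $P_hv\to v$ as $h\to0$, for every $v\in H$.

No growth condition is imposed. The operator $T_h=P_hT|_{S_h}$ is continuous and strongly monotone with modulus $\alpha$. By Section 2, $T$ has a unique zero $u$, which solves (4.1), and $T_h$ has a unique zero $u_h$, the finite element solution. Moreover $\|u_h\|\le R:=\|T0\|/\alpha$. We exclude the trivial case $R=0$.

**Lemma 4.** *There are positive numbers $h_0,\rho_0,M$ such that the function $g$ equal to $M$ on $(0,\rho_0]$ and to $\infty$ elsewhere is a control function of every $T_h$ with $h\le h_0$. If $T$ has Lipschitz constant $L$ in a neighborhood of $u$, one may take $g(r)=Lr$ on $(0,\rho_0]$.*

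*Proof.* Since $Tu_h$ is orthogonal to $S_h$,

$$\alpha\|P_hu-u_h\|^2\le(TP_hu,\,P_hu-u_h).$$

As $TP_hu\to Tu=0$, it follows that $u_h\to u$. Choose $\rho_0$ so that $T$ is bounded by some $M$, or has Lipschitz constant $L$, on the closed ball of radius $2\rho_0$ about $u$. Choose $h_0$ so that $\|u_h-u\|\le\rho_0$ for $h\le h_0$. The two assertions follow from $\|T_hv\|\le\|Tv\|$ and $\|T_hv\|\le\|Tv-Tu_h\|$, valid for $v\in S_h$. ∎

**Theorem 4.** *Assume* i) *and* ii), *and take $g$ and $h_0$ from Lemma* 4. *For $h\le h_0$ and $0<\varepsilon<R$, the iteration*

$$u^{(0)}=0,\qquad u^{(n+1)}=u^{(n)}-t_nT_hu^{(n)},$$

*with the parameters* (2.5), (2.6), *satisfies $\|u^{(n)}-u_h\|\le\varepsilon$ for all $n\ge2I_g(\varepsilon,R)$. This number is independent of $h$. In the Lipschitz case of Lemma* 4 *it is at most*

$$2(R/\rho_0)^2+36(L/\alpha)^2\log(R/\varepsilon).$$

*Proof.* Apply Theorem 1 in $S_h$. In the Lipschitz case $L\ge\alpha$, so $\kappa_g(r)\le r/\rho_0+3L/\alpha$. Squaring and integrating gives the last bound. ∎

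**Example.** Let $\Omega\subset\mathbb R^2$, $\beta\in\mathbb R^2$ and $f\in L^2(\Omega)$, and consider

$$-\Delta u+\beta\cdot\nabla u+ue^{u^2}=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

Give $H_0^1(\Omega)$ the norm $\|\nabla v\|_{L^2}$. By the Trudinger–Moser theorem [19], $\int_\Omega e^{4\pi v^2}$ is bounded on the unit ball, and consequently $e^{av^2}$ is integrable for every $a>0$ and $v\in H_0^1(\Omega)$. For any fixed $v_0$, the quantity

$$\int_\Omega e^{4v^2}\le\Big(\int_\Omega e^{16v_0^2}\Big)^{1/2}\Big(\int_\Omega e^{16(v-v_0)^2}\Big)^{1/2}$$

is therefore bounded for $\|v-v_0\|^2\le\pi/4$. We also have $0<(se^{s^2})'\le2e^{2s^2}$. Hölder's inequality and the embedding $H_0^1\subset L^4$ now show that $T$ is well defined and locally Lipschitz. It is strongly monotone with modulus $1$, because the convection term is skew.

However, $T$ is not bounded on bounded sets. If $\Omega$ contains the disc of radius $d$ about $\bar x$, put

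$$v_k(x)=2k^{-1/2}\min\big\{k,\ (\log(d/|x-\bar x|))_+\big\}.$$

Then $\|v_k\|^2=8\pi$, while $\int_\Omega v_k^2e^{v_k^2}\ge4\pi d^2ke^{2k}$, so $(Tv_k,v_k)\to\infty$. Thus [1, Theorem 1] does not apply to $T$. Theorem 4 nevertheless gives a geometric rate, uniformly for $h\le h_0$.

**Remark.** To use Theorem 4 one must know admissible constants in Lemma 4. Each step also solves a linear system with the fixed Gram matrix of $S_h$. The coordinate iteration of [1, Section 3] avoids this system. Theorem 2 applies to that iteration as well, and needs only its modulus of monotonicity, but the resulting estimates may depend on $h$.
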